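# Secant-like methods for nondifferentiable scalar equations: a sharp threshold between convergence and undecidability for λ ≥ 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the secant-like iterations of Hernández and Rubio, with parameter $3/4\le\lambda<1$, for a real equation whose divided differences differ by at most a constant $\omega$. If $\beta$ bounds the inverse of the initial divided difference, their theorem gives convergence for $\beta\omega<1/2$. We show that $\beta\omega<1/(2\lambda)$ is enough, and that no exact computable criterion exists beyond this value. For rational $\lambda$ and every $\varepsilon>0$, we construct one increasing piecewise linear function, with finitely many rational pieces, for which convergence is undecidable on rational starting points satisfying $\beta\omega<1/(2\lambda)+\varepsilon$. The length of its convergent runs has no computable bound.

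*Keywords:* Secant-like method; Nondifferentiable equation; Sharp convergence condition; Undecidability

## 1. Introduction

When the operator in the equation
$$H(x)=0 \tag{1}$$
is not differentiable, the derivative in Newton's method can be replaced by a divided difference. For this purpose Hernández and Rubio [6] study the family
$$y_n=\lambda x_n+(1-\lambda)x_{n-1},\qquad x_{n+1}=x_n-[y_n,x_n;H]^{-1}H(x_n),\qquad n\ge0, \tag{2}$$
where $x_{-1}\ne x_0$ are given. It runs from the secant method ($\lambda=0$) to Newton's method ($\lambda=1$), and their experiments favour values of $\lambda$ near 1.

Their semilocal theorem [6, Theorem 3.1] bounds the variation of the divided differences by a function $\omega$ which need not vanish at the origin. This is what admits nondifferentiable operators, and the basic case is that of a constant $\omega$. For $H:\mathbb R\to\mathbb R$, where $[x,y;H]=(H(x)-H(y))/(x-y)$, the hypotheses are then
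$$\big|[y_0,x_0;H]^{-1}\big|\le\beta,\qquad \big|[x,y;H]-[u,v;H]\big|\le\omega\quad(x\ne y,\ u\ne v), \tag{3}$$
and the theorem applies when $\beta\omega<1/2$.

Ezquerro, Hernández-Verón and Velasco [4] later improved the domains of parameters of (2). Argyros and Hilout [1] weakened the conditions for the secant method, and a symmetric variant of (2) is treated in [7]. These works give sufficient conditions. We ask how far such conditions can go, and whether they can end in an exact criterion.

We answer this for (3) and $3/4\le\lambda<1$. If $\beta\omega<1/(2\lambda)$, the iteration converges (Theorem 3.1). Our main result is that, for rational $\lambda$, convergence becomes undecidable as soon as this constant is increased (Theorem 4.1). This happens for a fixed increasing piecewise linear function of one variable, a class on which convergence of Newton's method is trivially decidable. Arithmetic is exact throughout, and we make no claim for $\lambda<3/4$.

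Undecidability is known for specially designed dynamical systems, such as piecewise affine maps of the plane [8,11] and analytic maps with a hyperbolic sink [5]. Here the iteration is prescribed, and only one monotone scalar function, with almost critical slopes, is at our disposal. Blum, Shub and Smale [2] proved an undecidability result for Newton's method, but it concerns machines over the reals and not rational starting points. We know of no earlier result of our kind for secant-type methods.

Three ideas are borrowed. The coding of counters by prime powers is due to Minsky [10] and Conway [3]. Counter machines are simulated by power maps in [9]. The fact that passage near a saddle acts as a power map is classical.

Section 2 collects the tools, and Sections 3 and 4 contain the two theorems. In Section 5 we draw consequences for convergence criteria and for the number of iterations.

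## 2. Preliminaries

From now on $3/4\le\lambda<1$, and we write
$$\nu=\frac{1-\lambda}{\lambda}\le\frac13,\qquad w=2\lambda-1,\qquad K=\frac1w=\frac{1+\nu}{1-\nu}\in(1,2],\qquad \kappa=K+1=2\lambda K .$$
The iteration stops if it reaches a zero of $H$. It is therefore well defined for every strictly monotone $H$. A function is called *polygonal* if it is continuous and has finitely many affine pieces, with rational coefficients and breakpoints.

**Definition 2.1.** A *step* is a triple $(\bar x_-,\bar x,\bar x_+)$ such that $\bar x$, $\bar y=\lambda\bar x+(1-\lambda)\bar x_-$ and $\bar x_+$ are distinct. Its *nodes* are $\bar x$ and $\bar y$. It has *type* $(p,q)$ for $H$ if, for some $\sigma>0$,
$$H(x)=\sigma\big(x-\bar x_++p(x-\bar x)\big),\qquad H(y)=\sigma\big(y-\bar x_++q(y-\bar y)\big) \tag{4}$$
for $x$ near $\bar x$ and $y$ near $\bar y$.

**Lemma 2.2.** *Let $x_{n-1}=\bar x_-+t_-$ and $x_n=x=\bar x+t$, so that $y_n=y=\bar y+v$ with $v=\lambda t+(1-\lambda)t_-$. Suppose that* (4) *holds at $x$ and $y$. Then $x_{n+1}=\bar x_++t_+$, where:*

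(i) *for type $(0,q)$,*
$$t_+=-\frac{qv\,(x-\bar x_+)}{x-y-qv};$$

(ii) *for type $(\nu,\nu/\lambda)$,*
$$\lambda t_++(1-\lambda)t=-\frac{\lambda\nu^2t_-\,(x-\bar x_++\nu t)}{x-y-\nu^2t_-};$$

(iii) *for type $(q,q)$ with $\bar x_+=\bar x_-$,*
$$t_+=\frac{-q\,t_-}{1+(1+q)(t-t_-)/(\bar x-\bar x_-)}.$$

**Proof.** From $x_{n+1}=(yH(x)-xH(y))/(H(x)-H(y))$ we get
$$t_+=\frac{pt\,(y-\bar x_+)-qv\,(x-\bar x_+)}{x-y+pt-qv}.$$
This gives (i). For (ii), substitute $qv=\nu t+\nu^2t_-$, add $\nu t$ and multiply by $\lambda$. In (iii), the numerator is $-q(1-\lambda)t_-(\bar x-\bar x_-)$ and the denominator is $(1-\lambda)\big(\bar x-\bar x_-+(1+q)(t-t_-)\big)$. □

The next lemma describes a region from which the solution is reached.

**Lemma 2.3.** *Let $H$ be strictly increasing, and suppose that both $h(u)=H(u)$ and $h(u)=-H(-u)$ satisfy*
$$h(u)=\kappa u\ \text{ on }[0,w],\qquad u+1\le h(u)\le\kappa u\ \text{ on }[w,1]. \tag{5}$$
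*If $x_{n-1}x_n<0$, $|x_n|<1$ and $|x_n|\le|x_{n-1}|\le3/2$, then* (2) *reaches $0$ in finitely many steps.*

**Proof.** By symmetry, let $x_n=u>0$. Then $-w<y_n\le wu$. If $u\le w$, we have $x_{n+1}=0$. If $u>w$, then $y_n>\frac34\cdot\frac12-\frac14\cdot\frac32=0$, and $\sigma=[y_n,x_n;H]$ satisfies
$$\kappa\ge\sigma\ge1+\frac{1-Ky_n}{u-y_n}\ge2-u .$$
Hence $0\le-x_{n+1}=y_n(\kappa/\sigma-1)\le u/(2-u)$. Unless $x_{n+1}=0$, the hypotheses hold again. The moduli thus decrease geometrically until they are at most $w$. □

We use the following theorem of Minsky [10, Chapter 14]. There is a finite program, acting on two nonnegative counters by increments, zero tests and decrements of nonzero counters, such that the set $\mathcal H$ of those $\ell$ for which it stops from the counters $(\ell,0)$ is not decidable.

**Lemma 2.4.** *There are $N$, numbers $k_1^0,\dots,k_N^0\in\{1,2,3,\frac12,\frac13\}$ and a map $\pi:\{1,\dots,N\}\times\mathbb Z/6\mathbb Z\to\{1,\dots,N,\mathrm{stop}\}$ with the following property. Let $\Gamma,\Gamma'\ge5$ be powers of $5$, and put $k_j=\Gamma k_j^0>1$. Then the process*
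$$(j,m)\longmapsto\big(\pi(j,m),\,k_jm\big), \tag{6}$$
*started at $(1,2^\ell\Gamma')$, produces only integers, and it stops if and only if $\ell\in\mathcal H$.*

**Proof.** Let $j$ number the instructions, and code the counters $(n_1,n_2)$ by any number $m=2^{n_1}3^{n_2}5^{n_3}$. A zero test depends only on $m$ modulo 6. Increments and decrements multiply $m$ by $2,3,\frac12$ or $\frac13$. The exponent $n_3$ has no influence. □

## 3. A convergence result

**Theorem 3.1.** *Let $3/4\le\lambda<1$, and let $H:\mathbb R\to\mathbb R$ satisfy* (3) *with $\alpha=2\lambda\beta\omega<1$. Then* (1) *has a unique solution $x^*$, and*
$$|x_n-x^*|\le3\,\alpha^{n/2}\max\{|x_{-1}-x^*|,|x_0-x^*|\},\qquad n\ge0 .$$

**Proof.** Changing the sign of $H$ if necessary, we assume $[y_0,x_0;H]>0$. The supremum of the divided differences is at least $1/\beta$, and their infimum is smaller by at most $\omega$. So the infimum is at least $1-\beta\omega$ times the supremum. In particular $H$ has a unique zero, which we place at $0$. Any two divided differences $\sigma,\sigma'$ satisfy
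$$-\alpha K\le1-\frac{\sigma'}{\sigma}\le\frac{\alpha}{2\lambda}=\frac{\alpha K}{\kappa}. \tag{7}$$
Moreover, for both $u=x_n$ and $u=y_n$,
$$x_{n+1}=u\Big(1-\frac{[0,u;H]}{[y_n,x_n;H]}\Big), \tag{8}$$
where the right-hand side is read as $0$ if $u=0$.

Put $e_n=|x_n|$ and $\gamma=K(1-\lambda)\le1/2$, so that $K\lambda=1+\gamma=\kappa/2$. As long as the iterates are nonzero, define
$$V_n=\begin{cases}\kappa e_n,& x_{n-1}x_n>0,\\[2pt] \max\Big\{e_{n-1},\dfrac{e_n-\gamma e_{n-1}}{1-\gamma}\Big\},& x_{n-1}x_n<0.\end{cases}$$
Then $e_n\le V_n\le\max\{e_{n-1},\kappa e_n\}$. We claim that
$$e_{n+1}\le\alpha V_n,\qquad V_{n+1}\le\max\{e_n,\alpha V_n\}. \tag{9}$$
By symmetry, let $x_n>0$.

Suppose first that $y_n>0$, and let $u=\min\{x_n,y_n\}$. If $x_{n-1}>0$, then $Ku\le Ke_n=\gamma e_n+V_n/2$. If $x_{n-1}<0$, then $Ku=(1+\gamma)e_n-\gamma e_{n-1}$. In both cases
$$Ku\le\gamma e_n+(1-\gamma)V_n\le V_n .$$
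If $x_{n+1}>0$, then (7) and (8) give $\kappa e_{n+1}\le\alpha Ku\le\alpha V_n$. If $x_{n+1}<0$, they give $e_{n+1}\le\alpha Ku$, and so $e_{n+1}-\gamma e_n\le\alpha(1-\gamma)V_n$. Either way (9) holds.

Suppose next that $y_n\le0$. Then $x_{n-1}<0$, $e_n\le\nu e_{n-1}\le V_n/3$ and $|y_n|\le V_n/4$. Apply (8) with the node that has the sign of $x_{n+1}$. We obtain $\kappa e_{n+1}\le\alpha KV_n/3\le\alpha V_n$, and (9) follows again.

By (9), $V_{n+1}\le V_n$ and $V_{n+2}\le\alpha V_n$. Therefore $e_n\le\alpha^{n/2}V_0$, and $V_0\le3\max\{e_{-1},e_0\}$. □

**Remark.** The inequality $\alpha<1$ must be strict. Let $H_0$ be the odd function equal to $\kappa x$ on $[0,w]$, to $x+1$ on $[w,4\lambda-1]$ and to $\kappa(x-1)$ on $[4\lambda-1,\infty)$. For $x_{-1}=5$ and $x_0=4$, condition (3) holds with $\beta\omega=K/\kappa=1/(2\lambda)$. The subsequent iterates are $1,-1,1,-1,\dots$

## 4. An undecidability result

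We now show that a small perturbation of $H_0$ can carry out the process (6).

**Theorem 4.1.** *Let $\lambda\in[3/4,1)$ be rational, and let $0<\varepsilon<1$. There exist a polygonal function $H$, with all slopes in $J=(1-\varepsilon,\kappa+\varepsilon)$ and $H(x)=\kappa x$ on $[-w,w]$, an open interval $I\ni5$ with rational endpoints, and a computable sequence of nondegenerate rational intervals $I_\ell\subset I$, such that for $x_0=4$:*

(a) *if $x_{-1}\in I$, then* (3) *holds with $\beta\omega<1/(2\lambda)+\varepsilon$;*

(b) *if $x_{-1}\in I_\ell$ and $\ell\in\mathcal H$, then* (2) *reaches the solution $0$ in finitely many steps;*

(c) *if $x_{-1}\in I_\ell$ and $\ell\notin\mathcal H$, then $|x_n|>1/2$ for all $n$, and* (2) *does not converge.*

*In particular, no algorithm decides for which rational $x_{-1}\in I$ the iteration converges.*

Each instruction $j$ will be a 2-cycle of (2) near $\{1,-1\}$, with multipliers $-\mu$ and $-\mu^{-k_j}$, where $\mu=\theta^6>1$. An orbit that arrives at a distance of order $\theta^{-m}$ from the stable line leaves at a distance of order $\theta^{-k_jm}$ from the unstable line. The place where it leaves reveals $m$ modulo 6. The main difficulty is to lead it from there to the next cycle using only slopes in $J$.

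### 4.1. Routes between the instructions

Fix a rational $\theta>1$ with $\mu=\theta^6<K$. Put $r=1/(50\mu)$, choose a rational $r_0\in(r/\theta,r)$, and let
$$Z=\{0\}\cup\{\pm r_0\theta^i:\ i\le0\},\qquad E=\{\pm r_0\theta^i:\ 1\le i\le6\},$$
where $i$ is an integer. Then $Z\subset(-r,r)$, $-\mu Z=Z\cup E$, and $r<|e|<1/50$ for $e\in E$.

Given a positive integer $M$, the *target* of a pair $(j,e)$ with $1\le j\le N$ and $e=\pm r_0\theta^i\in E$ is $\pi(j,-i)$, where "stop" is read as the number $-5M$.

**Lemma 4.2.** *There is a polygonal map $T$, with slopes in $[-6,6]$ and $T(j+s)=j-\mu s$ for $|s|\le r$, $1\le j\le N$, with the following properties.*

*For each $(j,e)$, a finite orbit $a_0=j+e,\ a_1,\dots,a_n$ of $T$, with $n\ge2$, ends at the target of $(j,e)$. We call it a route.*

*The nonfinal points of all routes are pairwise distinct and lie in $(-M,N+1)\setminus\bigcup_j[j-r,j+r]$. Moreover, $a_h>-M/5$ for $h\le n-2$.*

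**Proof.** Let $\varphi$ interpolate linearly the points $(0,0)$, $(r,\frac1{50})$, $(\frac1{50},\frac1{50})$ and $(\frac15,1)$. Define a continuous map $T_0$ by
$$T_0(j\pm s)=j\mp\varphi(s),\qquad 0\le s\le\tfrac15,\quad 1\le j\le N,$$
with slope 5 elsewhere. Its Lipschitz constant is $49/9<6$, and $T_0(a)=5a-2$ for $a\le4/5$.

Let $U=(-M,N+1)\setminus\bigcup_{j=1}^N[j-\frac1{50},j+\frac1{50}]$, and fix a target. Call a point of $U$ *good* if its $T_0$-orbit reaches the target and stays in $U$ until then. Good points are rational.

For $0\le j\le N$, the interval $G_j=(j+\frac1{50},j+\frac{49}{50})\subset U$ satisfies $T_0(G_j)\supset[j-1,j+2]$. If the target is $j\ge1$, then $G_j$ contains a good point. If it is $-5M$, then $G_0$ contains one, because the successive preimages of $-5M$ under $a\mapsto5a-2$ lie in $U$ and tend to $1/2$. By the covering property, every $G_j$ contains a good point.

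For $1\le j\le N$, the map $T_0$ sends $j\pm(\frac1{50},\frac15)$ onto $j\mp(\frac1{50},1)$ and multiplies the distance to $[j-\frac1{50},j+\frac1{50}]$ by $49/9$. Taking preimages under these two branches, we see that good points accumulate at both points $j\pm\frac1{50}$.

Now $T_0(j+e)$ is one of these two points. Choose $a_1$ close to it and good for the target of $(j,e)$, and continue with the $T_0$-orbit of $a_1$ up to that target. For $h\le n-2$ we have $a_h>-M/5$, since otherwise $a_{h+1}<-M$.

Define $T=T_0$ on the intervals $[j-r,j+r]$, and $T(a_h)=a_{h+1}$ on the routes. This partial map differs from $T_0$ only at the points $j+e$, and there by as little as we wish. The distance of each such point from the rest of the domain is bounded below independently of our choices. So all difference quotients of $T$ can be kept in $(-6,6)$.

Different routes may still meet. Number the routes, and add $b\epsilon$ to the points $a_1,\dots,a_{n-1}$ of route number $b$, where $\epsilon>0$ is small and rational. Two points that coincided had the same successor, so they now give a difference quotient 0 or 1. The other quotients remain in $(-6,6)$. Finally, extend $T$ by linear interpolation, and by constants at both ends. □

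### 4.2. A first order model

Let $g$ be continuous, with $g(0)=0$, slope 0 on the intervals $[j-r,j+r]$ and slope 1 elsewhere. For $c\in[2/3,1]$ put $f=-cg/\nu$. We consider the lists
$$f(j),\ \ j+z,\ \ f(j),\ \ j-\mu z\qquad(1\le j\le N,\ z\in Z), \tag{10}$$
and, for each route starting at $j+e$, the list
$$f(j),\ a_0,\ f(a_0),\ a_1,\ \dots,\ f(a_{n-1}),\ a_n,\ f(a_n). \tag{11}$$
The last term of (11) is omitted when $a_n=-5M$.

Three consecutive terms $(\xi_-,\xi,\xi_+)$ of a list form a *model step*, and we write $\eta=\xi-\nu\xi_-$. The model steps of a list are alternately *positive*, of the form $(f(a),\xi,f(\xi))$, and *negative*, of the form $(a,f(a),T(a))$.

The function $f$ is injective on the set formed by $1,\dots,N$ and the nonfinal points of the routes. Hence no model step of a given sign is listed twice. Two positive steps can share only a middle term $j$, and two negative steps only a middle term $f(j)$.

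**Lemma 4.3.** *We can choose $M$, a rational $c$, and polygonal functions $P^\pm,Q^\pm$ with slopes in $[0,K]$, so that the following statements hold, with $\xi^*=-4M$ and $\eta^*=(1-\nu)\xi^*$.*

(i) *Every model step of sign $\pm$ satisfies $\nu\xi_+=Q^\pm(\eta)-P^\pm(\xi)$. Also $\nu\xi^*=Q^\pm(\eta^*)-P^\pm(\xi^*)$.*

(ii) *Every such step satisfies $\xi>\xi^*$ and $0<Q^\pm(\eta)-Q^\pm(\eta^*)<K(\eta-\eta^*)$.*

(iii) *Different model steps of the same sign have different values of $\eta$.*

(iv) *For fixed $j$, on the arguments arising from* (10), *$P^+$ and $Q^+$ are constant and $Q^-$ is affine with slope $\mu$.*

**Proof.** For positive steps, the first identity in (i) holds with $P^+=cg$ and $Q^+=0$. For negative steps it suffices to have
$$\nu T(a)=Q^-(f(a)-\nu a)-P^-(f(a))\qquad\text{for all }a. \tag{12}$$
Put $P^-(f(1))=0$ and $Q^-(f(1)-\nu)=\nu$. For $a\in[j-r,j+r]$, give $Q^-$ the slope $\mu$ at $f(a)-\nu a$. For the other $a$, put
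$$(P^-)'(f(a))=\frac{\nu^2\max\{T'(a),0\}}{c},\qquad (Q^-)'(f(a)-\nu a)=\frac{\nu^2\max\{-T'(a),0\}}{c+\nu^2}.$$
These two slopes lie in $[0,1]$. Differentiation gives (12), and (iv) is clear.

By Lemma 4.2, positive steps have $\xi>-M$ and $\eta>-6M/5$. Negative steps have $\xi,\eta>-C$, where $C=(N+1)(\nu+1/\nu)$. The values $P^-(-C)$ and $Q^-(-C)$ are bounded independently of $M$ and $c$.

We may therefore redefine the four functions to the left of these bounds. There we make $P^\pm$ constant, and we give $Q^\pm$ the slope $\gamma^\pm$ required by the second identity in (i). This yields
$$\gamma^+=\frac{c+4\nu}{14/5-4\nu},\qquad \gamma^-=\frac{\nu}{1-\nu}+O(1/M).$$
We have $0<\gamma^+<K$, because $(1+4\nu)(1-\nu)<(1+\nu)(14/5-4\nu)$ for $\nu<3/7$. Fix $M$ so large that $\eta^*<-C$ and $0<\gamma^-<K$ for every $c$. Then (i) and (ii) hold.

For negative steps, (iii) holds because $f(a)-\nu a$ is strictly decreasing. For positive steps, $\eta=\xi+cg(a)$, and different steps have different pairs $(g(a),\xi)$. These pairs do not depend on $c$. Their first entries form a finite set, and their second entries a countable compact set. So the values of $c$ for which (iii) fails form a countable compact set, and we choose a rational $c\in[2/3,1]$ outside it. □

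### 4.3. Construction of the function

Let $\delta>0$ be small and rational. Choose $\Gamma$ in Lemma 2.4 so large that $\rho_j=\mu^{-k_j}\le\delta$ for all $j$. The $\rho_j$ are rational, since $6k_j$ is an integer.

In the lists (10) and (11), replace each term $a$ in an even position by $1+\delta(a-\xi^*)$, and each term $f(a)$ in an odd position by $-1-\delta(f(a)-\xi^*)$. Let $A_j$ and $B_j$ be the numbers replacing $j$ and $f(j)$, and put
$$d_j=A_j-B_j,\qquad \chi_j(t)=\frac{t}{1+t/d_j}.$$
We make one correction, of size $O(\delta^2)$: for $z\in Z\cup E$, the term $j+z$ is replaced by $A_j+\chi_j^{-1}(\delta z)$. Every model step has now become a step.

We assign lines to the nodes by (4), with the following types.

1. The step $(B_j,A_j,B_j)$ has type $(\rho_j,\rho_j)$, and $(A_j,B_j,A_j)$ has type $(\mu,\mu)$. The same four lines are assigned to the corresponding nodes of all other steps coming from (10) with this $j$.
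2. On a route, the first step has type $(\nu,\nu/\lambda)$, and the negative steps have type $(0,1)$. A final step with middle term $A_{j'}$ has type $(\rho_{j'},0)$ and is called a *landing step*. The remaining positive steps have type $(0,0)$.
3. We add the step $(5,4,A_1)$, of type $(0,-\frac12)$, and the landing step $(4,A_1,B_1)$, of type $(\rho_1,0)$.

Let a hat denote subtraction of the value at $\xi^*$ or $\eta^*$; thus $\hat\xi=\xi-\xi^*$, $\hat P=P^\pm(\xi)-P^\pm(\xi^*)$, and similarly for $\hat\xi_+$, $\hat\eta$ and $\hat Q$. For each step that has been given a type, $\sigma=H(\bar x)/(\bar x-\bar x_+)$ is fixed by prescribing
$$H(\bar x)=\bar x\pm(1+\delta\hat P),\qquad H(4)=3\kappa .$$
All steps with middle term $A_j$ assign the same line to that node, so the assignments are consistent.

We claim that, at the nodes of every step coming from the model,
$$\begin{aligned}\bar x&=\pm(1+\delta\hat\xi)+O(\delta^2),& H(\bar x)-\bar x&=\pm(1+\delta\hat P)+O(\delta^2),\\ \bar y&=\pm(w+\lambda\delta\hat\eta)+O(\delta^2),& H(\bar y)-\bar y&=\pm(1+\lambda\delta\hat Q)+O(\delta^2).\end{aligned} \tag{13}$$
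For a step with a type, only the last formula needs proof. If the step is positive, then $\sigma-1=\delta(\hat P-\hat\xi_+)/2+O(\delta^2)$ and $\bar y-\bar x_+=2\lambda+O(\delta)$. Hence
$$H(\bar y)-\bar y=(\sigma-1)(\bar y-\bar x_+)-\bar x_+=1+\lambda\delta(\hat P+\nu\hat\xi_+)+O(\delta^2),$$
and $\hat P+\nu\hat\xi_+=\hat Q$ by Lemma 4.3(i). Negative steps are symmetric. For the other steps from (10), formula (13) follows from Lemma 4.3(iv), since their lines have slope $1+O(\delta)$ in the positive case and $1+\mu+O(\delta)$ in the negative case.

We add four interpolation points without lines, $H(\pm w)=\pm(w+1)$ and $H(\pm1)=\pm2$. They obey (13) with $\eta=\eta^*$ and $\xi=\xi^*$.

We now check the slopes. Put the nodes sharing one of the lines of item 1 into one group, and let every other node or added point be a group by itself. There are finitely many groups, and all are compact.

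Two different groups near the same one of the points $\pm w,\pm1$ come from disjoint compact sets in the model. Their distance is therefore at least a constant times $\delta$. By (13), the difference quotients between them lie within $O(\delta)$ of $[1,1+K]=[1,\kappa]$.

The same is true for groups near different points. Indeed, all the data lie within $O(\delta)$ of the points of the graph of $H_0$ over $\pm w$, $\pm1$, $4-3\lambda$, $4$ and $5-\lambda$. The slopes of the assigned lines are also within $O(\delta)$ of $[1,\kappa]$.

So for small $\delta$ all these slopes and quotients, and all the numbers $\sigma$, lie in $J$. By (13) and Lemma 4.3(ii), the inequalities in (5) hold strictly at every node with modulus in $(w,1)$.

The nodes have finitely many accumulation points, and near each of them all nodes carry the same line. We cover these points by short intervals whose endpoints are such nodes. Then we enlarge these intervals, and the finitely many remaining nodes, slightly to disjoint rational intervals. On each interval we let $H$ be the assigned line. We interpolate linearly between the intervals and the four added points, and use slope 1 at both ends.

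If the enlargements are small, $H$ is polygonal with slopes in $J$. It satisfies (5), because the inequalities there describe a convex set. Fix a small $R>0$ such that $H$ agrees with the assigned line within distance $R$ of each node, and different groups are more than $2R$ apart.

Finally, we allow two adjustments. Each changes $H$ only within distance $R$ of a node that forms a group by itself.

(A) For a small rational $\zeta>0$, we change the value at the node $\bar y$ of each landing step, so that (2) sends its first two terms to $B_{j'}+\zeta$ instead of $B_{j'}$. This is done by adding a tent function of height $O(\zeta)$.

(B) We give the second step of the route $(j,e)$ the type $(0,q_{j,e})$, with a rational $q_{j,e}\in(0,1]$. This is done by changing the slope on a sufficiently short interval around its node $\bar y$ and reconnecting linearly.

Both adjustments preserve (5) and keep the slopes in $J$.

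### 4.4. The simulation

Given $\tau>0$ and an integer $L$, we say that two consecutive iterates $A_j+t$, $B_j+s$ *represent* $(j,m)$ if $s>0$ and
$$\Big|\log\frac{|\chi_j(t)|}{\delta r_0\theta^{6L-m}}\Big|\le\tau,\qquad \Big|\log\frac s\zeta\Big|\le\zeta .$$

**Lemma 4.4.** *The rational numbers $\delta,\tau,\zeta$, the integer $L$, the numbers $q_{j,e}$ and an integer $m_0\ge6L$ can be chosen, in this order, so that the following holds for every integer $m\ge m_0$.*

*A pair representing $(j,m)$ is followed by a pair representing $(\pi(j,m),k_jm)$ or, if $\pi(j,m)=\mathrm{stop}$, by a pair satisfying the hypotheses of Lemma* 2.3. *All iterates up to that pair have modulus greater than $1/2$.*

**Proof.** In this proof the constants in $O(\cdot)$ depend only on $\lambda$ and $\mu$. The symbol $o(1)$ denotes a quantity that tends to zero as $m\to\infty$, uniformly over the representing pairs, with all other parameters fixed. We omit the index $j$ from $A,B,d,\chi,\rho,k$.

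*Passage near the cycle.* Let $z_0\in Z$ have modulus $r_0\theta^{6L-m}$ and the sign of $t$, and put $z_h=(-\mu)^hz_0$. There is exactly one $n\ge1$ with $z_n=e\in E$. Here $|e|=r_0\theta^i$ with $i=6L-m+6n$. Thus $-i\equiv m\pmod 6$, and the target of $(j,e)$ is $\pi(j,m)$.

Write the iterates as $A+t_0,\ B+s_0,\ A+t_1,\ B+s_1,\dots$, where $t_0=t$ and $s_0=s$. As long as $H$ is evaluated within distance $R$ of the nodes from (10), Lemma 2.2(iii) gives
$$\chi(t_{h+1})=\frac{-\mu\,\chi(t_h)}{1-(1+\mu)s_h/(d+t_h)},\qquad s_h=\frac{-\rho\,s_{h-1}}{1+(1+\rho)(t_h-s_{h-1})/d}. \tag{14}$$
By induction, $|s_h|\le2^{1-h}\zeta$ for $h<n$, and
$$\Big|\log\frac{\chi(t_h)}{\delta z_h}\Big|\le\tau+O(\zeta),\qquad t_h-\chi^{-1}(\delta z_h)=O\big(\delta|z_h|(\tau+\zeta)\big)\qquad(h\le n). \tag{15}$$
For small $\tau$ and $\zeta$, these bounds keep the evaluation points within distance $R$ of their nodes. So the induction does continue up to $t_n$.

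Define the convergent positive product
$$\Pi_{j,e}=\prod_{h\ge1}\Big(1+\frac{1+\rho}{d}\,\chi^{-1}\big(\delta(-\mu)^{-h}e\big)\Big)^{-1}.$$
Multiply the second identities in (14) for $1\le h<n$. Since $\sum_{h\le n}|z_h|=O(1)$ and $\sum_{h<n}|s_h|=O(\zeta)$, we obtain from (15)
$$\log|s_{n-1}|=\log\big(\Pi_{j,e}\,\zeta\rho^{\,n-1}\big)+O(\delta\tau+\zeta)+o(1). \tag{16}$$

*Passage along the route.* The first step of the route $(j,e)$ is entered with deviations $t_-=s_{n-1}=o(1)$ and $t=O(\delta(\tau+\zeta))$, in the notation of Lemma 2.2. The information is carried by $t_-$, although $t$ may be much larger.

The left-hand side of Lemma 2.2(ii) is exactly the deviation $v$ of the second step. So $v$ is a bounded multiple of $s_{n-1}$, while the middle term of the second step deviates by $-\nu t+o(1)$. Thus (4) applies to the second step for large $m$, however short the interval used in (B).

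In these two steps, the factors $x-\bar x_++\nu t$, $x-\bar x_+$ and $x-y$ differ by $O(\delta(\tau+\zeta))+o(1)$ from their values at the nodes. Those values have moduli near $2$ or $2(1-\lambda)$. By Lemma 2.2(i) and (ii), the output of the second step therefore deviates by a nonzero constant times
$$q_{j,e}\,s_{n-1}\big(1+O(\delta(\tau+\zeta))+o(1)\big).$$

From then on, each step of type $(0,0)$ gives its prescribed output exactly. Each step of type $(0,1)$ has $t=0$ and multiplies the incoming deviation by a nonzero constant, up to a factor $1+o(1)$. Hence the iterate corresponding to the end point of the route has a deviation $t'=o(1)$, and its predecessor has none. Since $\rho^{n-1}=\theta^{-k(m-6L+i-6)}$, formula (16) gives
$$\log|t'|=\log\big(D_{j,e}\,q_{j,e}\,\zeta\,\theta^{-k(m-6L)}\big)+O(\delta\tau+\zeta)+o(1), \tag{17}$$
where $D_{j,e}>0$ does not depend on $\tau,\zeta,L,q_{j,e}$ or $m$.

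*Choice of the constants.* Take $\delta$, then $\tau$, then $\zeta$ so small that the preceding arguments apply and the $O$-term in (17) has modulus at most $\tau/4$. As every $k_j>1$, we can take $L$ so large that all the numbers
$$q^*_{j,e}=\frac{\delta r_0\,\theta^{-6(k_j-1)L}}{D_{j,e}\,\zeta}$$
are less than 1. Choose rational $q_{j,e}\in(0,1]$ with $|\log(q_{j,e}/q^*_{j,e})|\le\tau/4$. Then
$$\Big|\log\frac{|t'|}{\delta r_0\theta^{6L-km}}\Big|\le\frac\tau2+o(1).$$

If the target is $j'\in\{1,\dots,N\}$, we have reached $A_{j'}+t'$, and $\chi_{j'}(t')/t'\to1$. By (A) and continuity, the next iterate is $B_{j'}+\zeta+o(1)$. For large $m$ this pair represents $(j',km)$.

If the target is $-5M$, we have reached $1-\delta M+o(1)$, and the preceding iterate lies in $[-3/2,-1)$. For large $m$, Lemma 2.3 applies.

All the iterates considered lie within $O(\zeta)$ plus a fixed multiple of $\delta$ of $\pm1$, so their moduli exceed $1/2$. There are finitely many routes, and so one $m_0$ serves for all. □

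**Proof of Theorem 4.1.** Fix $H$ as in Lemma 4.4. For $x_{-1}=5$ we have $[y_0,x_0;H]=3\kappa/(4-A_1)>\kappa$. Hence, on a small interval $I$ around 5, condition (3) holds with $\beta=1/\kappa$ and $\omega=K+2\varepsilon$. Since $K/\kappa=1/(2\lambda)$ and $\kappa>2$, this proves (a).

Let $x_{-1}=5+s$ with $s$ small. By Lemma 2.2(i), $\psi(s)=\chi_1(x_1-A_1)$ is a nonconstant linear fractional function with rational coefficients, and $\psi(0)=0$. By (A), $x_2\to B_1+\zeta$ as $s\to0$. Fix a sufficiently large power $\Gamma'\ge m_0$ of 5, and put
$$I_\ell=5+\psi^{-1}\Big(\delta r_0\,\theta^{\,6L-2^\ell\Gamma'}\,[1,1+\tau]\Big).$$
These intervals lie in $I$, and their endpoints are rational and computable from $\ell$. For $x_{-1}\in I_\ell$, the pair $x_1,x_2$ represents $(1,2^\ell\Gamma')$.

The integer $m$ increases under (6), so Lemma 4.4 can be applied repeatedly. If $\ell\in\mathcal H$, the process stops, and Lemma 2.3 gives (b). Otherwise $|x_n|>1/2$ for all $n$. Since
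$$|H(x_n)|\le(\kappa+1)|x_{n+1}-x_n|, \tag{18}$$
the only possible limit is $0$, and (c) follows. A decision procedure for convergence, applied to the midpoints of the $I_\ell$, would decide $\mathcal H$. □

## 5. Applications

We give two consequences. In both, $\lambda\in[3/4,1)$ is rational, $H$ and $I$ are those of Theorem 4.1, and $x_0=4$.

### 5.1. Convergence criteria

A semilocal theorem provides a test on the equation and the starting points. Under (3), every starting pair with $\beta\omega<1/(2\lambda)$ can be accepted. Immediately above this value every effective test is incomplete, even if it uses the full description of $H$.

**Corollary 5.1.** *Consider an algorithm that terminates for every rational $x_{-1}\in I$ and accepts only points from which* (2) *converges. Then it rejects infinitely many rational points of $I$ from which* (2) *converges.*

**Proof.** Otherwise, adding finitely many exceptions would turn it into a decision procedure. □

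### 5.2. Number of iterations and comparison with Newton's method

By (18), and because $H$ is linear near $0$, every convergent run ends at the solution after finitely many steps. Nevertheless, nothing like the error bound of Theorem 3.1 survives.

**Corollary 5.2.** *There is no computable function $\Phi:I\cap\mathbb Q\to\mathbb N$ such that every convergent run from a rational $x_{-1}\in I$ has $|x_n|\le1/2$ for some $n\le\Phi(x_{-1})$.*

**Proof.** Starting from the midpoint of $I_\ell$, we could perform $\Phi(x_{-1})$ steps in rational arithmetic. By Theorem 4.1, an iterate with $|x_n|\le1/2$ would appear if and only if $\ell\in\mathcal H$. □

Now apply Newton's method to the same $H$, with right derivatives at the breakpoints. Each new iterate is the zero of one of the finitely many lines that form $H$. If there are $b$ pieces, then within $b+1$ steps the method has either reached the solution or repeated a point. So on strictly increasing polygonal functions, convergence from rational starting points is decidable for $\lambda=1$ and undecidable for every rational $\lambda\in[3/4,1)$, however close to 1.
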